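# Exponential Settling under Coulomb Friction in the Acceleration-based Position Control of Robot Manipulators via Cross-Coupled Gains

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper asks whether a fixed linear controller can end the stick–slip reversals of a multi-joint arm. It studies set-point regulation by acceleration-based control with a Disturbance Observer (DOb) whose nominal inertia exceeds the true inertia. The joints have unknown Coulomb friction and no Stribeck effect. For any number of revolute joints, with or without gravity, a non-diagonal position gain is constructed from bounds on the arm alone. With this gain, every solution in a Lyapunov sublevel set stops reversing in finite time and converges exponentially, at a rate independent of the friction. The sublevel set contains any given bounded set of initial states if the DOb bandwidth is high enough. The decentralized design fails to do this. On a gravity-free arm with coupled inertia and generic small diagonal position gains, small steps in almost every direction cause endless reversals, and the error is not $o(1/t)$. For gravity-free two-joint arms with an overdamped outer loop and high bandwidth, an off-diagonal nominal inertia alone restores exponential settling.

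## I. INTRODUCTION

Friction decides how long a precision manipulator takes to finish a move. A joint that stops beyond its target remains stuck until the controller has carried the torque across the whole friction band. Under integral action, this takes a time inversely proportional to the error. Repeated reversals therefore destroy exponential convergence, however well damped the linear design is.

Acceleration-based control (ABC) with a DOb is a standard way to reject friction [2]. Sariyildiz *et al.* [1] studied it on nonlinear manipulators. They recommend a nominal inertia larger than the true inertia, argue that the regulation error then tends to zero, and report benefits from non-diagonal terms. Friction enters their analysis only through a norm bound, so sticking is not described.

In regulation, ABC is a PID controller. Without friction, PID regulates manipulators semiglobally [3], and global regulation can fail for all scalar gains [4]. With set-valued Coulomb friction, the closest results concern a single mass. Armstrong and Amin [5] excluded stick–slip limit cycles. Bisoffi *et al.* [6] proved global asymptotic stability and noted that it is not exponential stability. They also illustrated that the reversals end for a real-pole tuning and continue for an oscillatory one; see also [7]. Existing remedies for slow settling use resets [8] or discontinuous feedback [9].

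This paper shows that the single-axis picture fails for coupled arms, and that linear feedback can repair it.

- *Theorem 1* treats the decentralized design without gravity. Even when each joint alone would settle, a slipping joint pushes an already settled joint past its target. For small steps and generic small gains, this repeats forever.
- *Theorem 2*, the main result, treats any number of joints and allows gravity. A position gain with widely separated eigenvalues and generic eigenvectors makes every solution in a semiglobal region settle exponentially. No initial states in that region and no friction levels are excluded.
- *Theorem 3* treats two joints without gravity. It obtains the same conclusion with the controller of [1] itself, through the off-diagonal nominal inertia.

To the author's knowledge, exponential settling of all such solutions has not previously been obtained for a coupled arm by time-invariant linear feedback. Cross-coupled control goes back to [10] and low-gain integral control to [11]. The Lyapunov function below is a multi-joint version of that in [6]. Lemma 3 is a continuous analogue of Meshulam's bound for products of projections [12]. Invariant cones are a standard tool from the theory of dominated splittings.

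Section II gives the model and Section III the controller. Section IV proves Theorems 1 and 2, Section V proves Theorem 3, and Section VI concludes.

## II. PRELIMINARIES

An arm with $n$ revolute joints obeys

$$M(q)\ddot q+\psi(q,\dot q)+\nabla U(q)=\tau-f-\tau^{load}. \tag{1}$$

Here $\psi$ is the Coriolis and centrifugal torque, $U$ is the gravitational potential, and $\tau^{load}$ is constant. The friction torque satisfies

$$|f_j|\le F_j,\qquad f_j=F_j\operatorname{sgn}\dot q_j\quad\text{if }\dot q_j\ne0, \tag{2}$$

with unknown levels $F_j>0$. The following properties are standard.

*Property 1:* $M$ is symmetric and uniformly positive definite. Both $M$ and $U$ are bounded, together with their derivatives. The Hessian of $U$ is denoted by $H$.

*Property 2:* $\psi$ is quadratic in $\dot q$. Its coefficients and their derivatives are bounded.

*Property 3:* $\dot q^T\psi=\tfrac12\dot q^T\dot M\dot q$.

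For a set point $q^*$, write $e=q-q^*$, $v=\dot q$, $a=\ddot q$ and $M^*=M(q^*)$.

## III. ROBUST POSITION CONTROL VIA DOB

### A. Acceleration-based Controller

Let $M_n$ be the nominal inertia and $g$ the DOb bandwidth. The controller of [1] is

$$\tau=-M_n(K_Dv+K_Pe)+\hat\tau,\qquad \hat\tau=-gM_n(v+K_De+K_Pz),\qquad \dot z=e. \tag{3}$$

Unlike in [1], $K_P$ may be non-diagonal. The following conditions are assumed throughout.

- $M_n$ is symmetric, and $M_n-M(q)$ is uniformly positive definite.
- $K_D>0$ is a scalar.
- $K:=M_nK_P$ is symmetric and positive definite. The integral gain of (3) is $gK$.
- $g\ge1$ and $\|H(q)\|\le\frac12gK_D\lambda_{\min}(M_n)$.

Filippov solutions exist [13]. They are defined for all $t\ge0$, because Property 3 and $f^Tv\ge0$ bound the growth of $v^TMv+|e|^2+|z|^2$ exponentially.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$, $M_n$, $K_D$, the lower bound on $M_n-M$, and the bounds in Properties 1 and 2. In particular, they do not depend on $g$, $K$, $q^*$, the friction or the load.

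### B. Closed-loop Variables

Define

$$b=a/g,\qquad x=e+v/g,\qquad p=\dot x=v+b,\qquad r=-Kx,$$

$$A=K_DM_n+g(M_n-M),\qquad B=K_DM_n+H/g,$$

$$y=-Kz-(K_DM_n+K/g)e-(\nabla U+\tau^{load})/g.$$

The closed loop becomes

$$f/g=y-(1+K_D/g)M_nv-Mb-\psi/g,\qquad \dot y=r-Bv. \tag{4}$$

Thus, while the arm is at rest, the friction torque crosses the box (2) with velocity $gr$. Set

$$Q=\tfrac12p^TMp+\tfrac1{2g}v^T(A+B)v,\qquad N=\sqrt Q,\qquad V=Q+\tfrac12x^TKx. \tag{5}$$

The assumptions give $c(|v|+|b|)\le N\le C(|v|+|b|)$.

***Definition:*** A solution *settles at rate* $\beta>0$ if $|e|+|v|=O(e^{-\beta t})$ and no joint velocity changes sign after some finite time. It *hunts* if some joint reverses at arbitrarily late times and $\limsup_{t\to\infty}t|e(t)|>0$.

Hunting in this sense has decaying amplitude and is not a limit cycle.

## IV. STABILITY AND SETTLING ANALYSIS OF THE ABC SYSTEM

### A. Basic Estimates

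***Lemma 1:*** Along a solution, $Q$ agrees almost everywhere with the sum of a locally Lipschitz function and a right-continuous nonincreasing function. This representative is used below. There are constants $c_0,C_1>0$ and $\alpha\in(0,\frac12]$ such that $V(0)\le c_0g$ implies, in the sense of distributions,

$$\dot Q\le-2\alpha Q+p^Tr\le-\alpha Q+C_1|r|^2,\qquad \dot V\le-2\alpha Q. \tag{6}$$

It also implies $e\to0$, $Q\to0$, and, at all times,

$$|y_j|\le F_j/g+CN,\qquad v_j\ne0\ \Rightarrow\ |y_j-\operatorname{sgn}(v_j)F_j/g|\le CN. \tag{7}$$

*Proof:* Let $D_h$ be the forward difference quotient, and put $p_h=v(\cdot+h)+D_hv/g$. By (2), both $v(\cdot+h)^TD_hf$ and $(D_hv)^TD_hf$ are nonnegative. Hence $p_h^TD_hf\ge0$.

Write (4) as $f/g=w-Mb$, where $w$ is locally Lipschitz. Taking differences gives

$$\tfrac{d}{dt}\tfrac12p_h^TMp_h\le\tfrac12p_h^T\dot Mp_h+p_h^T\big[Ma(\cdot+h)-(D_hM)b(\cdot+h)+D_hw\big].$$

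As $h\to0$, $p_h\to p$ in $L^2_{loc}$, and the bracket tends in $L^2_{loc}$ to $r-Ab-Bv-\dot Mb-\dot\psi/g$. Adding the derivative of the second term of $Q$ gives

$$\dot Q\le-b^TAb-v^TBv+p^Tr-\tfrac12b^T\dot Mb+\tfrac1{2g^2}v^T\dot Hv-\tfrac1gp^T\dot\psi .$$

The right side is locally bounded, which proves the first assertion.

The first two terms are at most $-c(g|b|^2+|v|^2)$. Since $|\dot\psi|\le C(|v||a|+|v|^3)$, the last three are at most

$$C|v|\,(|v|+|b|)\big(|b|+(|v|+|v|^2)/g\big).$$

They are absorbed when $|v|\le\nu\sqrt g$, for a small constant $\nu$. This gives (6) in that region. Choose $c_0$ so that $V\le c_0g$ forces $|v|\le\nu\sqrt g/2$. By continuity of $v$, the solution never leaves the region. Equation (4) then gives $|f/g-y|\le CN$ almost everywhere, and (7) follows.

Finally, $\int_0^\infty Q<\infty$ and $a$ is bounded, so $v\to0$. For fixed $T$, it follows that $y(t+T)-y(t)=-TKe(t)+o(1)$. Since $y$ is bounded and $T$ is arbitrary, $e\to0$. Then $Q\to0$ by (6). Q.E.D.

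A solution with $V(0)\le c_0g$ is called *admissible*.

***Remark 1:*** If $(z,e,v)(0)$, the friction and the load range over bounded sets, then (4) bounds $V(0)$ independently of $g$. All these solutions are therefore admissible for large $g$.

***Remark 2:*** An admissible solution settles whenever $r$ decays exponentially. Indeed, $Q$ then decays exponentially by (6), and $y$ converges. Late reversals are excluded by (7).

***Lemma 2:*** Let $\|K\|\le1$, let the solution be admissible, and let $t\ge1$.

(a) If $v_j(t)\ne0$, then $|r_j(t)|\le C\sup_{[t-1,t+1]}N$.

(b) If $|r|\le3\rho$ on $[t-1,t]$ and $V$ drops by at most $\varepsilon\rho^2$ on $[t-1,t)$, with $0<\varepsilon\le1$, then $N(t)\le C\varepsilon^{1/4}\rho$.

*Proof:* (a) Let $\bar N$ be the supremum, and say $v_j(t)>0$. By (7), $y_j(t\pm1)-y_j(t)\le C\bar N$. By (4) and $\dot r=-Kp$, the left side equals $\pm r_j(t)+O(\bar N)$.

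(b) By (6), $Q(t)\le Q(s)+9C_1\rho^2(t-s)$ and $\int_{t-1}^tQ\le C\varepsilon\rho^2$. Average over $s\in[t-\sqrt\varepsilon,t]$. Q.E.D.

### B. Decentralized Design

Let $U\equiv0$, and let $M_n$ and $K$ be diagonal. Define

$$P(\lambda)=M^*\lambda^3+(g+K_D)M_n\lambda^2+gK_DM_n\lambda+(\lambda+g)K.$$

The following condition says that each joint feels every mode of motion of the others.

**(G)** For each joint $j$ and each nonempty set of joints $S\not\ni j$, there are no $\lambda\in\mathbb C$ and $w\in\mathbb C^S\setminus\{0\}$ with $P_{SS}(\lambda)w=0$ and $M^*_{jS}w=0$.

For $n=2$, (G) means $M^*_{12}\ne0$. In general, (G) holds for almost every diagonal $K$ if $M^*$ has no zero entry. To see this, shrink $S$ to the support of $w$. The value $\lambda=-g$ is impossible, since $P(-g)=g^3(M_n-M^*)$. Hence the $|S|$ numbers $K_{ii}$, $i\in S$, are rational functions of $\lambda$ and of the direction of $w$ in a hyperplane. These are only $|S|-1$ parameters, so the $K_{ii}$ satisfy a nontrivial polynomial equation.

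***Theorem 1:*** Let $U\equiv0$ and let $M_n$ be diagonal. There is $\kappa_0>0$, independent of $g$, with the following property. Let $K$ be diagonal, with $\|K\|\le\kappa_0$, and let (G) hold. Choose $\bar e$ such that the numbers

$$T_j=F_j/(gK_{jj}|\bar e_j|),\qquad \bar e_j\ne0,$$

are not all equal. Then, for all sufficiently small $\epsilon>0$, the step response with $e(0)=\epsilon\bar e$, $v(0)=0$ and $\hat\tau(0)=\tau^{load}$ hunts.

*Proof:* Here $y(0)=O(\epsilon)$. While $g|y_j|<F_j$ for all $j$, the kinetic energy cannot increase, so the arm is initially at rest. Thus $V(0)=O(\epsilon^2)$ and the solution is admissible.

*Step 1: There is a constant $T$ such that, once the arm has moved, it is never at rest for a time $2T$.*

Suppose it has moved before $t_1$ and rests on $[t_1,t_1+2T]$. Let $\bar N(t)=\Lambda e^{-\alpha t/2}$, where $\Lambda>0$ is minimal such that $N\le\bar N$ on $[0,t_1+2T)$. If $t\le t_1$ and $v_j(t)>0$, then (4) and (7) give

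$$Tr_j(t)-C(1+T\|K\|)\bar N(t)\le y_j(t+T)-y_j(t)\le C\bar N(t).$$

Negative velocities are treated symmetrically. Hence $v^Tr\le C\varepsilon\bar N^2$, where $\varepsilon=1/T+\|K\|$.

By (6), the function $\tilde Q=Q-v^Tr/g$ satisfies

$$\dot{\tilde Q}\le-2\alpha\tilde Q+(1-2\alpha/g)v^Tr+v^TKp/g\le-2\alpha\tilde Q+C\varepsilon\bar N^2 .$$

Since $\tilde Q(0)=0$, integration gives $Q\le C\varepsilon\bar N^2$. For large $T$ and small $\kappa_0$, this contradicts the minimality of $\Lambda$.

In the remaining steps, constants may depend on all the fixed data, but not on $\epsilon$. Call $t\ge1$ a *$\delta$-quiet* time if $v(t)\ne0$ and $N\le\delta|r(t)|$ on $[t-1,t+1]$.

*Step 2: There is $\delta>0$ such that, for $\epsilon\le\delta$, a joint that moves at a $\delta$-quiet time reverses later.*

Suppose that $t_0$ is $\delta$-quiet, $v_j(t_0)>0$, and $v_j\ge0$ afterwards. The other sign is symmetric. Put $\rho=|r(t_0)|$. By (6),

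$$N+|e|\le C\rho\quad(t\ge t_0),\qquad \int_{t_0}^\infty|v|^2\le C\rho^2 .$$

Lemma 2(a) gives $|e_j(t_0)|\le C\delta\rho$. Since $e_j$ increases to zero, $e_j\le0$ and $\int_{t_0}^\infty v_j\le C\delta\rho$. The matrices $K$ and $B$ are diagonal, so (4) and (7) give $y_j\ge F_j/g-C\delta\rho$ for $t\ge t_0$. Consequently,

$$(Ma+\psi)_j+(g+K_D)(M_n)_{jj}v_j\ge-C\delta\rho . \tag{8}$$

Next, $|v|>\varepsilon_0\rho$ at some time $s_0\ge t_0$, for a constant $\varepsilon_0>0$. Indeed, some joint $i$ has $|e_i(t_0)|\ge c\rho$, say $e_i(t_0)<0$. Since $e_i\to0$, it later moves forward while $e_i\le-c\rho/2$. If $|v|\le\varepsilon_0\rho$ throughout, then $y_i$ subsequently rises at a rate of order $\rho$ for a time of order $1/\varepsilon_0$. For small $\varepsilon_0$, this contradicts (7).

If Step 2 is false, take a sequence of such solutions with $\delta\to0$. Then $\rho\to0$. A subsequence of $e(s_0+\cdot)/\rho$ converges in $C^1_{loc}$, on a line or a half-line. The limit velocity $\bar v$ is nonzero and square integrable, and $\bar v_j\equiv0$. If the domain has a left endpoint, then $\bar v$ vanishes there, because $t_0$ is quiet. By (8), $(M^*\bar v)_j$ is nondecreasing. It is therefore identically zero.

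Choose a time at which the support $S$ of $\bar v$ has maximal size. The support equals $S$ on a neighborhood of that time. There, the friction torques of the joints in $S$ are constant for all late members of the sequence. Differentiating (4) and passing to the limit in distributions gives

$$P_{SS}(d/dt)\bar v_S=0,\qquad M^*_{jS}\bar v_S=0.$$

The solutions of these equations form a nonzero finite-dimensional space that is invariant under differentiation. Its complexification contains a function $we^{\lambda t}$, contrary to (G).

*Step 3: Long waits contain quiet times.*

Fix this $\delta$ and a number $\mu>0$. A *wait* is an interval $I$, after motion has begun, on which some joint $i$ rests and $|I|\,|e_i|\ge\mu$. For small $\epsilon$, the second half of every wait contains a $\delta$-quiet time.

Suppose it does not. By Step 1, each subinterval of length $2T$ contains a time $t$ with $v(t)\ne0$. If $V$ lost only a sufficiently small fraction of its value on $[t-2,t+2]$, then Lemma 2(b) and (5) would make $t$ quiet. Hence $V$ decays exponentially along the second half of $I$. Since $V\ge c|e_i|^2$,

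$$|e_i|^2\le C\exp(-c\mu/|e_i|).$$

This is impossible when $0<|e_i|\le C\epsilon$ and $\epsilon$ is small.

*Step 4: Repetition.*

Motion begins by time $\min_jT_j/\epsilon+O(1)$. By (7), a joint $i$ with a larger $T_i$ rests until $T_i/\epsilon-O(1)$. This gives a first wait if $\mu$ is small.

By Steps 2 and 3, some joint $j$ moves in the second half of that wait and later reverses. Between its two directions of motion it rests, while $y_j$ changes by at least $2F_j/g-C\epsilon\ge F_j/g$ at the constant rate $-K_{jj}e_j$. This rest is a new wait if $\mu\le\min_jF_j/(gK_{jj})$.

Thus waits and reversals occur at arbitrarily late times. At the end $t$ of each wait, $t|e(t)|\ge\mu$. Q.E.D.

### C. Cross-coupled Design

Fix an orthonormal basis $\zeta_1,\dots,\zeta_n$ such that, for every $k$, all $k\times k$ minors of $[\zeta_1\cdots\zeta_k]$ are nonzero. Almost every orthonormal basis qualifies. One example is the Gram–Schmidt basis of the Vandermonde vectors $(1^{k-1},\dots,n^{k-1})^T$. Set

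$$K_P=M_n^{-1}K,\qquad K=\sum_{k=1}^n\eta_k\zeta_k\zeta_k^T,\qquad 0<\eta_1\le\dots\le\eta_n\le1. \tag{9}$$

***Theorem 2:*** Choose $\eta_n,\eta_{n-1},\dots,\eta_1$ in this order, each sufficiently small in terms of those already chosen. Then there is $\beta>0$ such that every admissible solution settles at rate $\beta$. The choice of the $\eta_k$ and $\beta$ uses only the basis and the data allowed for constants in Section III-A. It is independent of the bandwidth, the set point, the friction and the load.

The proof shows that $r$ eventually stays in a convex cone on which one modal component has a fixed sign. Two lemmas are needed. The first excludes slow creeping.

***Lemma 3:*** Let $E$ be a symmetric $m\times m$ matrix with $0<\kappa I\le E\le I$, and let $d\in\mathbb R^m$. Suppose that a $C^1$ curve $w$ satisfies

$$\dot w_j\ne0\ \Rightarrow\ |(Ew+d)_j|\le\delta .$$

Then its diameter is at most $D_m\delta$, where $D_m$ depends only on $m$ and $\kappa$.

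*Proof:* Use induction, with $D_0=0$. Suppose that $|(Ew+d)_j|>(1+D_{m-1})\delta$ at some time. Consider the maximal interval around that time on which this quantity exceeds $\delta$. There $w_j$ is constant, so the curve has diameter at most $D_{m-1}\delta$ by induction. The quantity therefore cannot fall to $\delta$, and the interval is the whole domain.

Otherwise, $|Ew+d|\le\sqrt m(1+D_{m-1})\delta$ throughout. In both cases one may take $D_m=2\sqrt m(1+D_{m-1})/\kappa$. Q.E.D.

The second lemma excludes ever longer pauses in the final approach.

***Lemma 4:*** Let an admissible solution satisfy $r\ne0$, $N\le C_2|r|$ and $r\in\mathcal K$ for all large $t$, where $\mathcal K$ is a closed convex cone. Suppose that a unit vector $\zeta$, an integer $k\ge1$ and numbers $L\ge1\ge\sigma>0$ satisfy:

(i) Each $w\in\mathcal K$ has $|w|\le L\zeta^Tw$, and at least $k$ coordinates with $|w_j|\ge\sigma\zeta^Tw$.

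(ii) On every late interval on which $k$ fixed joints rest, $\zeta^Tr$ differs from its initial value by a fraction at most $\sigma/(4L)$.

Then the solution settles, at a rate that depends only on $K,C_2,L,\sigma$ and the constants of Section III-A.

*Proof:* The vector $r$ is the derivative of the bounded function $y+K_DM_ne+\nabla U/g$. By (i), $r$ is therefore integrable. Put $Y(t)=\int_t^\infty r\in\mathcal K$. Then $y$ converges, and $y(\infty)-y=Y+O(|e|)$.

By (7), a joint that moves at a sufficiently late time has $y_j(\infty)=\operatorname{sgn}(v_j)F_j/g$. Also, $|e|+N$ is at most a constant times $\zeta^Tr$. Hence there is $\Gamma$, depending only on the stated data, such that at late times

$$v_j\ne0\ \Rightarrow\ |Y_j|\le\Gamma\zeta^Tr. \tag{10}$$

Put $\Theta=\zeta^TY/\zeta^Tr$, $\Theta_0=4\Gamma/\sigma$ and $\gamma=\sigma/(2L)$. Suppose that $\Theta(t_0)\ge\Theta_0$ at a late time $t_0$, and define $t_1$ by $\zeta^TY(t_1)=(1-\gamma)\zeta^TY(t_0)$.

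On $[t_0,t_1]$, $Y$ changes by at most $\frac\sigma2\zeta^TY(t_0)$. By (i), $k$ fixed joints thus have $|Y_j|\ge2\Gamma\zeta^Tr(t_0)$ there. By (10), they rest as long as $\zeta^Tr<2\zeta^Tr(t_0)$. By (ii), this lasts until $t_1$. Therefore

$$\Theta\le2\Theta(t_0)\ \text{ on }[t_0,t_1],\qquad \Theta(t_1)\le\frac{1-\gamma}{1-\gamma/2}\,\Theta(t_0).$$

It follows that $\Theta$ falls below $\Theta_0$ and never exceeds $2\Theta_0$ afterwards. Since $\frac d{dt}\zeta^TY=-\zeta^TY/\Theta$, the function $\zeta^TY$ decays at rate $1/(2\Theta_0)$. Finally, $|\dot r|$ is at most a constant times $|r|$, so $|r(t)|$ is at most a constant times $\int_t^{t+1}|r|\le L\zeta^TY(t)$. Remark 2 applies. Q.E.D.

*Proof of Theorem 2:* Write $w_{[k]}=\zeta_k^Tw$. Let $w_{<k}$, $w_{\le k}$ and $w_{>k}$ be the projections of $w$ onto the spans of the indicated $\zeta_l$. The minor condition and compactness give $\sigma\in(0,1)$ such that:

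**(U1)** If $w$ has $k$ zero coordinates, then $|w_{>k}|\ge\sigma|w|$.

**(U2)** If $|w_{<k}|\le\sigma|w|$, then at least $k$ coordinates satisfy $|w_j|\ge\sigma|w|$.

Constants may now depend on $\sigma$.

*Step 1: Reduction to slow motion.*

Let $C_2^2=2C_1/\alpha$. Wherever $N>C_2|r|$, (6) gives $\dot Q\le-\alpha Q/2$, while $|\frac d{dt}C_2^2|r|^2|\le C\eta_nQ$. Choose $\eta_n$ so that $C\eta_n\le\alpha/2$. Then $Q-C_2^2|r|^2$ cannot increase while it is positive.

If it is always positive, $Q$ and $r$ decay exponentially and the proof is complete. Otherwise, after shifting time,

$$N\le C_2|r|\qquad\text{for all }t\ge0. \tag{11}$$

If $r$ ever vanishes, then $V=0$ from that time on. So assume $r\ne0$.

For $k<n$, define

$$V_k=Q+\tfrac12\sum_{l>k}\eta_lx_{[l]}^2 .$$

Then $|r_{>k}|^2\le2V_k$. By (11), $|r|\ge c_k\sqrt{V_k}$, where $c_k\in(0,1]$ depends on $K$ only through $\eta_{k+1}$.

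*Step 2: The high-gain modes lose energy before the arm can move far.*

There is $\varepsilon=\varepsilon_k\in(0,1)$, depending on $K$ only through $\eta_{k+1}$, with the following property. Let $\rho^2=V_k(t_0)>0$, $|r_{\le k}(t_0)|\le\varepsilon\rho/4$ and $\eta_k\le\varepsilon/4$. Define

$$t_1=\inf\{t>t_0:V(t)<V(t_0)-\varepsilon\rho^2\}\in(t_0,\infty].$$

Then

$$|x-x(t_0)|\le\rho,\quad V_k\le2\rho^2\quad\text{up to time }t_1;\qquad V_k(t_1)\le(1-\varepsilon/2)\rho^2\quad\text{if }t_1<\infty. \tag{12}$$

To prove this, suppose that $|x-x(t_0)|$ first reaches $\rho$ at $t_2\le t_1$. On $[t_0,t_2]$, $|r|\le3\rho$ and $\int Q\le C\varepsilon\rho^2$. Put $\delta=\varepsilon^{1/4}\rho$. On any subinterval of length at most 3, $x$ moves by at most $C\delta$. On $J=[t_0+2,t_2-1]$, Lemma 2 gives

$$|x-e|\le C\delta,\qquad v_j\ne0\ \Rightarrow\ |(Ke)_j|\le C\delta .$$

For $\varepsilon\le\sigma c_k$, (U2) provides $k$ joints with $|r_j(t_0)|\ge\sigma c_k\rho$. On $J$, they rest as long as their values $|(Ke)_j|$ exceed $C\delta$. By (U1), the principal submatrix of $K$ on the other joints is at least $\sigma^2\eta_{k+1}I$. Lemma 3 then bounds the motion of $e$ by $D\delta$, where $D$ depends on $K$ only through $\eta_{k+1}$.

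For small $\varepsilon$, the $k$ joints therefore rest on all of $J$. Hence $|x(t_2)-x(t_0)|\le(C+D)\delta<\rho$, a contradiction.

It follows that $V-V_k$ changes by at most $|r_{\le k}(t_0)|\rho+\frac12\eta_k\rho^2\le\frac12\varepsilon\rho^2$ up to time $t_1$. Since $V$ is nonincreasing and right-continuous, (12) holds.

*Step 3: Choice of the gains.*

Set $L_n=1$. For $k=n-1,\dots,1$, choose first $L_k$ and then $\eta_k$ so that

$$L_k\ge\frac8{\varepsilon_k},\qquad c_kL_k\ge\frac{8nL_{k+1}}{\sigma},\qquad \eta_kL_k\le\frac{\varepsilon_k}4,\qquad \eta_kL_k^2\le c_*\eta_{k+1}. \tag{13}$$

The constant $c_*\le1$ is fixed in Step 5.

Let $k<n$ be the smallest index for which $V_k\le L_k^2r_{[k]}^2$ at some time. If there is none, let $k=n$. For every $l<k$ and all times, $|r_{[l]}|\le|r|/(c_lL_l)$. Thus

$$|r_{<k}|\le\frac{\sigma}{8L_k}|r|. \tag{14}$$

*Step 4: The $k$th mode keeps its share of the error.*

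Let $k<n$. Once $V_k\le L_k^2r_{[k]}^2$ has held, $V_k\le4L_k^2r_{[k]}^2$ holds forever.

Suppose it fails at time $t$. The function $V_k$ is right-continuous and has only downward jumps. So there is a last time $t_0<t$ at which $V_k\le L_k^2r_{[k]}^2$, and equality holds there. Put $\rho=L_k|r_{[k]}(t_0)|$. By (14), $0<|r(t_0)|\le5\rho$, and hence

$$|r_{\le k}(t_0)|\le2\rho/L_k\le\varepsilon_k\rho/4.$$

Step 2 applies. Up to time $t_1$, $r_{[k]}$ changes by at most $\eta_k\rho$, so (13) gives

$$L_k^2r_{[k]}^2\ge(1-\varepsilon_k/2)\rho^2 .$$

If $t_1\le t$, then (12) contradicts the choice of $t_0$. If $t_1>t$, then (12) contradicts the failure at $t$.

*Step 5: Settling.*

By (14) and Step 4, eventually

$$|r|\le8L_k|r_{[k]}|,\qquad |r_{<k}|\le\sigma|r_{[k]}|.$$

For $k=n$, this follows from (14) alone. In particular, $r_{[k]}$ has a fixed sign, which is positive after changing the sign of $\zeta_k$. These inequalities then define a closed convex cone. By (U2), it satisfies condition (i) of Lemma 4, with $\zeta=\zeta_k$ and $L=8L_k$.

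Condition (ii) is trivial for $k=n$. For $k<n$, consider an interval on which $k$ joints rest. By (11), $|e_{>k}|\le C|r|/\eta_{k+1}$. By (U1), $x$ therefore changes by at most $C\sup|r|/\eta_{k+1}$. Thus $r_{[k]}$ changes by at most

$$C\,\frac{\eta_kL_k}{\eta_{k+1}}\sup r_{[k]}\le\frac{Cc_*}{L_k}\sup r_{[k]} .$$

A small constant $c_*$ gives (ii). Lemma 4 completes the proof, with $\beta$ the least of the finitely many rates obtained. Q.E.D.

***Remark 3:*** With $n=1$, Theorem 2 shows that each joint of Theorem 1 settles when the others are locked, provided $\kappa_0$ is small. The hunting is thus caused by the inertial coupling. Theorem 1 also covers widely separated diagonal gains, so separation without cross-coupling does not help.

***Remark 4:*** Replace $(g,K_D,K_P)$ by $(\Omega g,\Omega K_D,\Omega^2K_P)$, with $\Omega\ge1$. In the time variable $\Omega t$, this only divides $U$, the friction and the load by $\Omega^2$. Solutions that are admissible in that variable settle at rate $\Omega\beta$. Any rate can therefore be assigned.

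***Remark 5:*** The factor in front of $e^{-\beta t}$ cannot be uniform over solutions. Under (3), a step of size $\epsilon$ from the middle of the friction band causes no motion for a time of order $1/\epsilon$. Theorem 2 shows that such delays do not accumulate along any one solution.

## V. NON-DIAGONAL NOMINAL INERTIA FOR TWO JOINTS

For two joints, the outer-loop gains can remain scalar.

***Theorem 3:*** Let $n=2$ and $U\equiv0$. Let $K_P$ be a scalar with $K_D^2>4K_P>0$, and let

$$M_n=m\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}.$$

There is $\theta_0\in(0,1)$, depending only on the arm, with the following property. For each $\theta\in(\theta_0,1)$, each $m$ with $M_n>M(q)$ for all $q$, and all sufficiently large $g$, every admissible solution settles. Neither the threshold for $g$ nor the rate depends on the friction or the load.

*Proof:* Put $u=-e$, and define the sectors

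$$\mathcal C_i=\{u_1,u_2>0:\ \theta^i\le u_2/u_1\le\theta^{-i}\}.$$

Choose $\ell\ge2$ so that $\ell>1+|w_1-w_2|/(w_1+w_2)$ for all $w=M(q)(1,1)^T$. The denominator is positive by Property 1. Expansion to first order in $1-\theta$ shows that, for $\theta$ near 1,

$$M_n^{-1}M^*\mathcal C_{\ell+3}\subset\mathcal C_{\ell-1}. \tag{15}$$

Below, constants may also depend on $K_P$.

*Step 1: A filtered equation.*

For large $g$, factor

$$(1+K_D/g)s^2+(K_D+K_P/g)s+K_P=\kappa(s+\lambda_1)(s+\lambda_2).$$

With $\gamma=K_D/2$, we have $0<\lambda_1<\gamma<\lambda_2$, and the gaps stay bounded below as $g\to\infty$. Put $G=(g\kappa M_n)^{-1}$.

Let $\dot\phi=-\lambda_2\phi+f$ with $\phi(0)=0$, and put $\chi=\dot\phi$. Then $\lambda_2|\phi_j|\le F_j$, so $\chi_jv_j\ge0$. With $\xi=G^{-1}(u-\lambda_1z)-\phi-\tau^{load}/\lambda_2$, the closed loop gives

$$d:=\lambda_1u-v=G(\chi+\dot\xi),\qquad \dot\xi=-\lambda_2\xi+Ma+\psi. \tag{16}$$

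Write $|w|_*=(w^TM_nw)^{1/2}$. Multiplying the first equation by $v^TM_n$ yields

$$|v|_*\le\lambda_1|u|_*+C|\dot\xi|/g. \tag{17}$$

Shift time so that $|u|,|v|\le1/g$ for $t\ge0$. The argument of Lemma 1, with $D_hv$ in place of $p_h$, gives

$$\tfrac d{dt}a^TMa\le-cg\,a^TMa+Cg(|u|^2+|v|^2).$$

Let $\|w\|_t=\operatorname{ess\,sup}_{0\le s\le t}e^{\gamma s}|w(s)|_*$. For large $g$, this inequality, (16) and (17) imply

$$\|v\|_t+\|a\|_t+\|\xi\|_t+\|\dot\xi\|_t\le C(\|u\|_t+C_0),$$

where only $C_0$ depends on the solution.

If $\|u\|_t$ is bounded, the solution settles. Otherwise, take a time at which $e^{\gamma t}|u|_*=\|u\|_t>C_0$. By (17), $|v|_*\le(\lambda_1+C/g)|u|_*<\gamma|u|_*$ at every such time. Hence, from then on,

$$e^{\gamma t}|u|_*\ \text{increases},\qquad |v|+|a|+|\xi|+|\dot\xi|\le C|u|. \tag{18}$$

Only these later times are considered below. The remaining arguments are symmetric under a change of sign and an exchange of the joints.

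*Step 2: Solutions that remain in a sector.*

Suppose that $u$ never enters $\pm\mathcal C_\ell$. Then it stays in one complementary sector. There, the two coordinates of $r=K_PM_n(u-v/g)$ have fixed opposite signs and magnitudes at least $c|u|$. Lemma 4 applies with $k=2$.

Suppose that $u$ eventually stays in $\mathcal C_{\ell+1}$. Take $k=1$, $\zeta=(1,1)^T/\sqrt2$ and $\sigma=\frac12$. In this sector, $|M_nu|/\zeta^TM_nu$ is bounded in terms of $\ell$ alone. So condition (i) of Lemma 4 holds for large $g$, with $L$ independent of $\theta$. While one joint rests, $\zeta^Tu$ changes by a factor between $\theta^{2\ell+2}$ and its inverse. Condition (ii) thus holds for $\theta$ near 1 and large $g$, and the solution settles.

*Step 3: Outward motion forces both joints to slide.*

In the remaining case, there is a time $t_2$ at which $u_1>0$, $\varrho=u_2/u_1\in[\theta^{\ell+1},\theta^\ell]$ and $\dot\varrho<0$. Then $d_2<\varrho d_1$, and either $v_2>0$ or $v_1<0$. By (16) and (18), every moving joint satisfies

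$$\operatorname{sgn}(v_j)(M_nd)_j\ge-C|u|/g. \tag{19}$$

If $v_2>0$, this gives $(\theta-\varrho)d_1\le C|u|/g$. If $v_1<0$, it gives $(1-\theta\varrho)d_1\le C|u|/g$. In either case $d_1,d_2\le C|u|/g$, so both velocities are positive. Since $M_n^{-1}$ has positive entries, (19) also bounds $d$ from below. Thus $|d|\le C|u|/g$ and $|\chi|\le C|u|$ at $t_2$.

*Step 4: The sliding never stops.*

Consider the maximal interval from $t_2$ on which $v_1,v_2>0$ and $u\in\mathcal C_{\ell+2}$. There $f$ is constant, so $\dot\chi=-\lambda_2\chi$. Put $E(t)=e^{-(\lambda_2-\gamma)(t-t_2)}$. By (16) and (18),

$$|\chi|\le CE|u|,\qquad |d|\le C|u|/g.$$

In particular, the interval cannot end by a velocity reaching zero.

Let $\omega=\lambda_1^2/(\lambda_2-\lambda_1)$ and $\tilde\xi=\xi+M^*(\omega u+d)$. Since $a=-\lambda_1^2u+\lambda_1d-\dot d$,

$$\dot{\tilde\xi}+\lambda_2\tilde\xi=(M-M^*)a+\psi+(\lambda_1+\lambda_2+\omega)M^*d=O(|u|/g).$$

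Hence $\xi=-\omega M^*u+O((g^{-1}+E)|u|)$. The vector $\hat u=u-G\xi=u+O(|u|/g)$ therefore satisfies

$$\dot{\hat u}=-\lambda_1\hat u+\lambda_1\omega GM^*\hat u+O\big((g^{-2}+g^{-1}E)|u|\big).$$

By (15), while $\hat u\in\mathcal C_{\ell+3}\setminus\mathcal C_\ell$,

$$\tfrac d{dt}\,|\log(\hat u_2/\hat u_1)|\le-c/g+C/g^2+CE/g .$$

On each such excursion, this quantity can rise by at most $C/g$. So $u$ never reaches the boundary of $\mathcal C_{\ell+2}$ when $g$ is large. The interval is infinite, and $\dot u=-\lambda_1u+O(|u|/g)$ gives exponential settling. Q.E.D.

***Remark 6:*** Take a horizontal two-link arm with $M^*_{12}\ne0$. Choose $\theta$ and $m$ as above, then $K_P$ small, and then $g$ large. Every admissible solution settles by Theorem 3. If $m$ is also large enough that $mI>M(q)$, deleting the off-diagonal entries of $M_n$ makes small steps in almost every direction hunt, by Theorem 1. The terms advocated in [1] can thus change the type of convergence.

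## VI. CONCLUSION

Under pure Coulomb friction, inertial coupling can keep a well-damped decentralized controller reversing forever. A fixed linear controller can remove this effect. With the gain (9), every admissible solution of an $n$-joint revolute arm stops reversing and converges exponentially, without knowledge of the friction.

The results assume continuous-time control, exact velocity measurement and no Stribeck effect. The gain separation required by (13) is severe, and it has not been optimized against noise or tested experimentally. It remains open whether a non-diagonal nominal inertia with scalar outer-loop gains suffices for three or more joints.
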